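# On square-root regret in adversarial Markov decision processes with unknown transitions and no mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm with expected regret $\tilde O(\sqrt T)$ against every stationary policy in a communicating Markov decision process with unknown transitions, adversarial losses, full-information feedback and no resets. No policy is assumed to mix, and the rate is optimal in $T$ up to logarithms. The algorithm plans with one estimate of the transitions and corrects its trajectory with a second, independent one, so that the first-order effect of the estimation error cancels.

---

Let $\mathcal M=(\mathcal S,\mathcal A,P,s_1)$ be a Markov decision process (MDP) with $S$ states, $A$ actions, initial state $s_1$, and a transition kernel $P$ that the learner does not know. An adversary fixes losses $\ell_1,\dots,\ell_T:\mathcal S\times\mathcal A\to[0,1]$ in advance, where $T\ge2$ is known. In round $t$ the learner picks $a_t$, pays $\ell_t(s_t,a_t)$, sees the function $\ell_t$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. For a stationary, possibly randomized policy $\pi$, let $\mu^\pi_t$ be the law of $(s_t,a_t)$ when $\pi$ is followed from the start. The regret is
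$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_\pi\sum_{t=1}^T\langle\mu_t^\pi,\ell_t\rangle .
$$
We write $z=(s,a)$ for a state-action pair. For a distribution $q$ on pairs, $\bar q$ is its state marginal and $qM=\sum_zq(z)M(\cdot\mid z)$. We set $\iota=\log(2SAT)$, and $O(\cdot)$ hides only universal constants.

The MDP is *communicating*: its diameter $D$, the largest expected time needed to travel from one state to another under the best policy, is finite. Its transition graph is then strongly connected and splits into cyclic classes. Let $\mathcal C_t$ be the class that contains $s_t$. It does not depend on the actions, and it equals $\mathcal S$ if the graph is aperiodic. Call a positive integer $H\ge D$ *admissible* if the following holds.

> For all $t$, $s\in\mathcal C_t$ and $s'\in\mathcal C_{t+H}$, some policy, possibly time-dependent, moves from $s$ to $s'$ in exactly $H$ steps with probability at least $1/H$.

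In every communicating MDP all large $H$ are admissible. Indeed, for some $j$ there are paths of length exactly $j$ from every state of $\mathcal C_t$ to every state of $\mathcal C_{t+j}$, and these can be preceded by $H-j$ arbitrary steps. The learner is given an admissible $H$. Our goal is regret $\mathrm{poly}(H,S,A,\iota)\sqrt T$, however slowly the policies mix.

A rough calculation shows the difficulty. Steering the state back to its planned distribution every $B$ rounds costs about $T/B$. Between corrections, estimation error moves the state distribution by about $\sqrt{B/T}$, which costs $\sqrt{BT}$. The sum is of order at least $T^{2/3}$. We will arrange for this drift to have mean zero to first order, which reduces its expected cost to about $B$.

It is convenient to work in an auxiliary *teleport game* with budget $J$. The player is given nonempty sets $\mathcal C_1,\dots,\mathcal C_T$ such that transitions from $\mathcal C_t$ lead into $\mathcal C_{t+1}$, and $J$ free independent samples from each row $P(\cdot\mid z)$. The protocol is as above, with two additions.

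- At the start of round $t$ the player may teleport to any state of $\mathcal C_t$, at most $J$ times in all. Choosing the first state counts as a teleport.
- The player may resign, paying $1$ for each remaining round.

Regret in this game is measured against all stationary policies, started from any distribution on $\mathcal C_1$ and run without teleports.

**Lemma 1 (teleport reduction).** *Let $J\ge H^2\iota$. A player with regret at most $R$ in every teleport game with budget $J$ yields, with polynomial overhead, a learner with $\mathrm{Reg}_T\le R+O(H^3S^2AJ)$.*

The proof is in Section 2 of the appendix. Both there and below we use a standard concentration bound. If $\zeta_k\in[0,1]$ are adapted, with conditional means $e_k$, then each of
$$
\sum_{k\le n}\zeta_k\ge\frac12\sum_{k\le n}e_k-3\iota,\qquad
\sum_{k\le n}\zeta_k\le2\sum_{k\le n}e_k+3\iota \tag{1}
$$
holds for all $n$ simultaneously with probability at least $1-(2SAT)^{-3}$. This is Ville's inequality for the supermartingales $\exp\sum(e_k/2-\zeta_k)$ and $\exp\sum(\zeta_k-2e_k)$.

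Next we describe how a single transition is corrected. Let $\lambda=\lceil20\iota\rceil$. Given $n$ independent draws from $p\in\Delta(\mathcal S)$ with empirical distribution $\hat p$, put $\alpha=\lambda/n$ and define the *smoothed estimate*
$$
m(s)=\frac{\hat p(s)+\alpha}{1+S\alpha}.
$$
The sample is *accurate* if $|\hat p(s)-p(s)|\le\sqrt{\alpha p(s)}+\alpha$ for every $s$. By Bernstein's inequality this fails with probability at most $2Se^{-10\iota}$.

For $u,v\in\Delta(\mathcal S)$ with $u>0$, let $\Phi_{u\to v}$ be the maximal-coupling kernel. It keeps its input $s$ with probability $\min\{1,v(s)/u(s)\}$, and otherwise draws a state with probabilities proportional to $(v-u)_+$. Thus $u\Phi_{u\to v}=v$, a draw from $u$ is changed with probability $\frac12\|u-v\|_1$, and the output always lies in the support of $v$.

**Lemma 2.** *Let $n\ge S\lambda$ and $\beta=180^2S\lambda/n$. The smoothed estimate $m$ from $n$ draws satisfies $\|\mathbb Em-p\|_1\le\beta$. Moreover, let $m,m'$ be smoothed estimates from two accurate samples of size $n$, and let $\tilde p=p\,\Phi_{m'\to m}$. Then*

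1. *$\|m-p\|_1\le\sqrt\beta$, and $\Phi_{m'\to m}$ changes a draw from $p$ with probability at most $\sqrt\beta$;*
2. *$\chi^2(\tilde p\,\|\,m)=\sum_s(\tilde p(s)-m(s))^2/m(s)\le\beta$;*
3. *$\|(\tilde p-m)-(p-m')\|_1\le\beta$.*

*Proof.* Since $\mathbb Em=(p+\alpha)/(1+S\alpha)$, the bias is at most $2S\alpha\le\beta$.

In what follows, operations on vectors are coordinatewise and sums are over states. Accuracy gives $p\le2\hat p+3\alpha$. Since $S\alpha\le1$,
$$
p+\alpha\le8m,\qquad |m-p|\le d:=\sqrt{\alpha p}+2\alpha+S\alpha p .
$$
Consequently
$$
\sum\frac{d^2}{m}\le8\sum\frac{3(\alpha p+4\alpha^2+S^2\alpha^2p^2)}{p+\alpha}\le144S\alpha,
$$
and $\sum d\le12\sqrt{S\alpha}$ by Cauchy–Schwarz. The same bounds hold for $m'$. If $m=m'$ then $\tilde p=p$ and all claims follow, so assume $m\ne m'$.

Let $\kappa=(m'-m)_+/m'\le2d/m'$ be the rejection probabilities, and let $\tau=\sum m'\kappa=\frac12\|m-m'\|_1\le\sum d$. A draw from $p$ is changed with probability $\sum p\kappa\le8\tau\le96\sqrt{S\alpha}$. This proves part 1.

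Put $\theta=\sum(p-m')\kappa$. Then
$$
\tilde p-m=(p-m')\Phi_{m'\to m}=(p-m')(1-\kappa)+\frac\theta\tau(m-m')_+ .
$$
As $|p-m'|\le7m'$, we have $|\theta|\le7\tau$. Hence $|\tilde p-m|\le15d$, which gives part 2. By the same identity, the norm in part 3 is at most $2\sum|p-m'|\kappa\le4\sum d^2/m'\le\beta$. $\square$

The next lemma passes from one transition to a block of rounds. Fix distributions $q_1,\dots,q_h$ on pairs and a kernel $M$ with positive entries. For a kernel $K$, let $\mathbb E_K$ denote expectation for the chain
$$
y_1\sim\bar q_1,\quad a_t\sim q_t(\cdot\mid y_t),\quad \tilde y_t\sim K(\cdot\mid z_t),\quad y_{t+1}\sim\Phi_{q_tM\to\bar q_{t+1}}(\cdot\mid\tilde y_t), \tag{2}
$$
where $z_t=(y_t,a_t)$ and the chain stops at $z_h$. When $K=M$, induction shows that $z_t\sim q_t$.

**Lemma 3.** *Suppose $\chi^2(K(\cdot\mid z)\,\|\,M(\cdot\mid z))\le\beta(z)\le1/(4h)$ for all $z$, and let $b=\sum_t\langle q_t,\beta\rangle$. For every $[0,1]$-valued function $f$ of the trajectory,*
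$$
|\mathbb E_Kf-\mathbb E_Mf|\le\tfrac12\mathbb E_Mf+2b, \tag{3}
$$
$$
\mathbb E_Kf=\mathbb E_Mf+\sum_{t<h}\sum_zq_t(z)\big\langle K(\cdot\mid z)-M(\cdot\mid z),v_{t,z}\big\rangle+O(b). \tag{4}
$$
*Here $v_{t,z}(s)=\mathbb E_M[f\mid z_t=z,\tilde y_t=s]\in[0,1]$, taken to be $0$ if $q_t(z)=0$. It does not depend on $K$.*

*Proof.* We work under $\mathbb E_M$. The variables
$$
\xi_t=\frac{K(\tilde y_t\mid z_t)}{M(\tilde y_t\mid z_t)}-1,\qquad t<h,
$$
are martingale differences with conditional variances at most $\beta(z_t)$. Let $\Lambda_t=\prod_{u\le t}(1+\xi_u)$ and $\Lambda=\Lambda_{h-1}$, so that $\mathbb E_Kf=\mathbb E_M\Lambda f$. The second moments $\mathbb E_M(\Lambda_t-1)^2$ increase to $\sigma=\mathbb E_M(\Lambda-1)^2$, and
$$
\sigma=\sum_{t<h}\mathbb E_M\Lambda_{t-1}^2\xi_t^2\le\sum_{t<h}\mathbb E_M\big[(2+2(\Lambda_{t-1}-1)^2)\beta(z_t)\big]\le2b+\sigma/2 .
$$
So $\sigma\le4b$. Cauchy–Schwarz gives $|\mathbb E_M(\Lambda-1)f|\le\sqrt{4b\,\mathbb E_Mf}$, which implies (3).

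For (4), write $\Lambda-1=\sum_t\xi_t+R$, where $R=\sum_t(\Lambda_{t-1}-1)\xi_t$. The sum in (4) equals $\sum_t\mathbb E_M\xi_tf$. Davis's inequality [5] states that $\mathbb E|\sum_t d_t|=O(\mathbb E(\sum_td_t^2)^{1/2})$ for martingale differences $d_t$. Together with Cauchy–Schwarz and Doob's $L^2$ inequality, it gives
$$
\mathbb E_M|R|\le O(1)\Big(\mathbb E_M\max_t(\Lambda_t-1)^2\Big)^{1/2}\Big(\mathbb E_M\sum_t\xi_t^2\Big)^{1/2}=O(\sqrt{\sigma b})=O(b).\qquad\square
$$

The last ingredient supplies the distributions $q_t$. Divide the rounds of a teleport game into consecutive blocks. At the start of block $k$, a *planner* receives a kernel $M_k$ and numbers $\beta_k(z)\ge0$, which may depend on its earlier outputs. This input is *valid* if $\|M_k(\cdot\mid z)-P(\cdot\mid z)\|_1\le\sqrt{\beta_k(z)}$ for all $z$.

**Lemma 4 (planning).** *There is a deterministic polynomial-time planner that outputs $q_t\in\Delta(\mathcal C_t\times\mathcal A)$ using only the sets $\mathcal C_1,\dots,\mathcal C_T$, its inputs so far, and $\ell_1,\dots,\ell_{t-1}$. If the first $k$ inputs are valid and rounds $t,t+1$ lie in block $k$, then*
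$$
\|\bar q_{t+1}-q_tM_k\|_1\le\langle q_t,\sqrt{\beta_k}\rangle+O(S\iota^{3/2}/\sqrt T). \tag{5}
$$
*If all inputs are valid, then for every stationary $\pi$ and every initial distribution on $\mathcal C_1$,*
$$
\sum_t\langle q_t-\mu_t^\pi,\ell_t\rangle\le O(S\iota^{3/2}\sqrt T). \tag{6}
$$

This is proved in Section 1 of the appendix. We can now state and prove the regret bound.

**Theorem 1.** *There is a learner, running in time polynomial in $S,A,H,T$, such that for every communicating MDP with unknown transitions for which $H$ is admissible, and every loss sequence,*
$$
\mathrm{Reg}_T\le O\big(H^3S^3A^{3/2}\sqrt T\,\log^2(2SAT)\big).
$$

*Proof.* Assume $T\ge\max\{H^4,S^2A\}$, since otherwise the bound exceeds $T$. Put
$$
G=S\sqrt{AT}\,\iota^2,\qquad B=\Big\lceil\frac{\sqrt T}{S\sqrt A}\Big\rceil,\qquad n_0=4\cdot180^2BS\lambda,\qquad J=\lceil cG\rceil,
$$
where $c$ is a large universal constant. By Lemma 1 it suffices to achieve regret $O(G)$ in the teleport game with budget $J$.

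*The player.* Use blocks of length $B$, the last possibly shorter, and let $I_k$ be the set of rounds in block $k$. For each pair $z$, list its free samples followed by its observed transitions. Odd entries form the stream $X(z)$, and even entries form the stream $Y(z)$. At the start of block $k$ set
$$
n_k(z)=n_0+\Big\lfloor\frac18\sum_{t<\min I_k}q_t(z)\Big\rfloor,\qquad\beta_k(z)=\frac{180^2S\lambda}{n_k(z)}\le\frac1{4B}.
$$
These sample sizes depend on planned visits, not actual visits. If some pair has fewer than $2n_k(z)$ samples, resign. Otherwise let $M_k(\cdot\mid z)$ and $M_k'(\cdot\mid z)$ be the smoothed estimates from the first $n_k(z)$ entries of $X(z)$ and $Y(z)$, respectively. Pass $(M_k,\beta_k)$ to the planner.

In the first round $t$ of the block, teleport to $y_t\sim\bar q_t$. In every round of the block, play $a_t\sim q_t(\cdot\mid y_t)$ and record the next state. If $t+1$ is in the same block, also do the following.

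1. Apply $\Phi_{M_k'(\cdot\mid z_t)\to M_k(\cdot\mid z_t)}$ to the observed next state, obtaining $\tilde y_t$.
2. Apply $\Phi_{q_tM_k\to\bar q_{t+1}}$ to $\tilde y_t$, obtaining $y_{t+1}$.
3. Teleport to $y_{t+1}$ if it differs from the observed next state.

We first analyze this player with no limit on the number of teleports.

*Independence.* Generate the process by drawing, in advance, an infinite i.i.d. list for each pair, and revealing its entries in order. The infinite streams $X$ and $Y$ are then independent. By induction, $n_k,\beta_k,M_k$ and $q_t$ are functions of $X$ and the fixed losses alone. We regard them, and $M'_k$, as defined for every block, even after resignation.

Put $b_k=\sum_{t\in I_k}\langle q_t,\beta_k\rangle$. For $t\in I_k$ we have $n_k(z)\ge\frac18(1+\sum_{u\le t}q_u(z))$, so $\sum_k\sum_{t\in I_k}q_t(z)/n_k(z)\le8\log(1+T)$. Therefore, always,
$$
\sum_kb_k=O(S^2A\iota^2),\qquad B\sum_kb_k=O(G),\qquad\sum_k\sum_{t\in I_k}\langle q_t,\sqrt{\beta_k}\rangle=O(G), \tag{7}
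$$
the last by Cauchy–Schwarz.

Let $\mathcal E$ be the event that, in both streams of every pair, all prefixes of lengths $n_0,\dots,n_0+T$ are accurate. A union bound gives $\mathbb P(\mathcal E^c)\le T^{-3}$. Let $\mathcal F_k$ be the history before block $k$. Let $\Gamma_k\in\mathcal F_k$ be the event that block $k$ is played and the samples behind $M_j,M_j'$ are accurate for all $j\le k$.

On $\Gamma_k$, the plan for block $k$ is determined by $\mathcal F_k$, because the losses are fixed. Conditionally on $\mathcal F_k$, the block is the chain (2) with $M=M_k$ and
$$
K_k(\cdot\mid z)=P(\cdot\mid z)\,\Phi_{M'_k(\cdot\mid z)\to M_k(\cdot\mid z)} .
$$
By Lemma 2, the hypothesis of Lemma 3 holds and the first $k$ planner inputs are valid.

*There are enough samples.* Apply (3) to the number of visits to $z$ in block $k$, divided by $B$. On $\Gamma_k$, the conditional expected number of visits is at least $\frac12\sum_{t\in I_k}q_t(z)-2Bb_k$.

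Suppose that $\mathcal E$ holds, and that the first bound in (1) holds for these scaled counts for every $z$. If blocks $1,\dots,k-1$ were played, then the number of available samples of $z$ is at least
$$
J+\frac14\sum_{t<\min I_k}q_t(z)-B\sum_jb_j-3B\iota\ \ge\ 2n_k(z).
$$
Here we used (7), $n_0+B\iota=O(G)$, and the choice of $c$. By induction every block is played. Hence
$$
\mathbb P\Big(\bigcap_k\Gamma_k\Big)\ge1-2T^{-3}. \tag{8}
$$

*There are few teleports.* On $\Gamma_k$, step 1 changes the state with conditional probability at most $\sqrt{\beta_k(z_t)}$. Apply (3) to $B^{-1}\sum_{t\in I_k}\sqrt{\beta_k(z_t)}$, and also to $B^{-1}$ times the number of changes in step 2. The conditional expected number of teleports in block $k$ is then at most
$$
1+\frac32\sum_{t\in I_k}\langle q_t,\sqrt{\beta_k}\rangle+\frac34\sum_{t,t+1\in I_k}\|\bar q_{t+1}-q_tM_k\|_1+4Bb_k .
$$
By (5), (7) and $T/B\le G$, these bounds sum to $O(G)$. A block contains at most $B$ teleports. So (1) and (8) show that the total is at most $J$ with probability $1-O(T^{-3})$, if $c$ is large enough. Resigning when the budget would be exceeded therefore adds only $O(1)$ to the expected loss.

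*The first-order error cancels.* Let $L_k$ be the loss in block $k$. Let $v_{t,z}$ be the vectors of Lemma 3 for $f=B^{-1}\sum_{t\in I_k}\ell_t(z_t)$, and define
$$
\Delta_k=B\sum_{t,t+1\in I_k}\sum_zq_t(z)\big\langle P(\cdot\mid z)-M_k'(\cdot\mid z),v_{t,z}\big\rangle .
$$
This is defined whether or not the block is played, and $|\Delta_k|\le B^2$. The quantities $q_t$, $v_{t,z}$ and $n_k$ are functions of $X$. Given $X$, the row $M'_k(\cdot\mid z)$ is a smoothed estimate from a fixed number of independent draws. The bias bound in Lemma 2 thus gives
$$
|\mathbb E[\Delta_k\mid X]|\le Bb_k . \tag{9}
$$
For any stationary $\pi$ and any initial distribution on $\mathcal C_1$,
$$
\begin{aligned}
\mathbb E\sum_kL_k&\le\sum_k\mathbb E\big[\mathbf 1_{\Gamma_k}\mathbb E[L_k\mid\mathcal F_k]\big]+O(1)\\
&\le\sum_k\mathbb E\Big[\mathbf 1_{\Gamma_k}\Big(\sum_{t\in I_k}\langle q_t,\ell_t\rangle+\Delta_k+O(Bb_k)\Big)\Big]+O(1)\\
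&\le\mathbb E\sum_t\langle q_t,\ell_t\rangle+\sum_k\mathbb E\Delta_k+O(G)\\
&\le\sum_t\langle\mu^\pi_t,\ell_t\rangle+O(G).
\end{aligned}
$$
The first line is (8). The second applies (4), and then part 3 of Lemma 2 to replace $K_k-M_k$ by $P-M_k'$. The third uses (7) and removes the indicators, at a cost of at most $2T^{-3}\sum_kB^2=O(1)$. The last uses (9), (7), and the bound (6), which holds on $\mathcal E$. $\square$

Earlier work on stochastic communicating MDPs assumes a *staying state*, meaning a pair with $P(s^\ast\mid s^\ast,a^\ast)=1$. In that case the diameter is the only parameter needed.

**Corollary 1.** *(a) If the MDP has a staying state and diameter at most a known $D\ge1$, then regret $O(D^3S^3A^{3/2}\sqrt T\,\iota^2)$ is achievable in polynomial time without knowing $P$ or the staying state.*

*(b) One polynomial-time learner, given only $S,A,T$, has regret $O(S^3A^{3/2}\sqrt T\,\iota^5)$ in every communicating MDP, for all $T$ above a threshold that depends on the MDP.*

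*Proof.* For (a) we show that $H=\lceil8D\rceil$ is admissible, following [2]. By Markov's inequality, $s^\ast$ can be reached within $2D$ steps with probability at least $1/2$. By Markov's inequality and the pigeonhole principle, each target can be reached from $s^\ast$ in exactly $j$ steps with probability at least $1/(4D)$, for some $j\le2D$. So travel to $s^\ast$, wait until step $H-j$, and then leave for the target. For (b), run the learner with $H=\lceil\log T\rceil$. $\square$

The order $\sqrt T$ cannot be improved, since the case $S=1$ is prediction with expert advice. Nor can $H$ be replaced by $D$ in general.

**Proposition 1.** *For every $T$ divisible by $20$ there is an MDP with $S=A=2$ and $D=1$ in which every learner, even one that knows $P$, has regret at least $T/160$ on some loss sequence.*

*Proof.* One action always switches the state, and the other switches it with probability $1-1/T$. Let the *phase* be the parity of the number of failed switches so far. It is a function of $(t,s_t)$. For $i\in\{0,1\}$, sequence $i$ charges $1$ for being in phase $i$ during the last $T/20$ rounds, and charges nothing otherwise.

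The learner's phase at the start of this window has the same law under both sequences. It then stays fixed with conditional probability at least $0.95$. So the learner's two expected losses sum to at least $0.95\,T/20$.

Always playing the first action costs $0$ on sequence $1$. Always playing the second gives phase $0$ with probability $\frac12(1+(1-2/T)^{t-1})\le0.7$ in the window. The two regrets therefore sum to at least $T/80$. $\square$

Online MDPs without resets were introduced by Even-Dar, Kakade and Mansour [9], who obtained $\sqrt T$ regret when $P$ is known and every policy mixes quickly. This was extended to bandit feedback in [17], and deterministic MDPs were treated in [1, 2, 7]. The closest result to ours is by Chandrasekaran and Tewari [2]. For known $P$ with a staying state, they obtain $\tilde O(D^2\sqrt{ST})$ regret in exponential time. They also give a variant that needs an optimization oracle and an initial distribution of full support. Dai, Luo and Chen [4] study the same model under bandit feedback, where order $T^{2/3}$ is unavoidable [6], and they observe that this whole line of work assumes known transitions. Unknown transitions are well understood in episodic problems [13, 16, 19], where resets limit the effect of estimation error. We know of no published $\sqrt T$ bound, efficient or not, for unknown stochastic transitions without resets or mixing.

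Several of our ingredients have precedents. Entropy regularization over occupancy measures with confidence sets comes from [19, 20]. Fourier representations of transition probabilities go back to Kendall [15], and spectral filtering [11] also relaxes a class of dynamical systems using a fixed dictionary. Sample splitting removes first-order errors in debiased estimation [3]. Catching up with a target policy or a simulated trajectory appears in [2, 12].

Theorem 1 concerns expected regret against losses fixed in advance, and the cancellation (9) does not give a high-probability bound. We do not claim that the powers of $H$, $S$ and $A$ are optimal.

## 1 Proof of the planning lemma

We first show that one small dictionary represents the sequence $(\mu_t^\pi)_{t\le T}$ for every stationary policy in every MDP. Let $r=1-1/T$ and $W=\lceil4S(1+\log T)\rceil$. The *atoms* are the functions
$$
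\psi(t)=\pm e^{-1}r^{-(t-1)}\cos((t-1)\theta),\qquad\psi(t)=\pm e^{-1}r^{-(t-1)}\sin((t-1)\theta),
$$
where $\theta$ ranges over $4WT^2$ equally spaced angles. They satisfy $|\psi(t)|\le1$ for $1\le t\le T$. Let $\mathcal I$ index the pairs $(z,\psi)$, so that $\log|\mathcal I|=O(\iota)$. Define linear maps
$$
(\Psi_tw)(z)=W\sum_\psi w(z,\psi)\psi(t),\qquad w\in\mathbb R^{\mathcal I}.
$$
They satisfy $\|\Psi_tw\|_1\le W\|w\|_1$.

**Lemma 5.** *For every kernel, stationary policy $\pi$ and initial distribution, there is $w^\pi\in\Delta(\mathcal I)$ with $\|\Psi_tw^\pi-\mu_t^\pi\|_1\le4/(5T)$ for all $t\le T$.*

*Proof.* Fix a state $s$ and let $\gamma(x)=\sum_{j\ge0}\bar\mu^\pi_{j+1}(s)x^j$ for $|x|<1$. Decomposing at successive visits to $s$ gives
$$
\gamma(x)=\frac{\phi(x)}{1-\rho(x)},
$$
where $\phi$ and $\rho$ are the generating functions of the first hitting time and the first return time. They satisfy $|\phi(x)|\le1$ and $|\rho(x)|\le|x|$.

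Littlewood's subordination theorem [8, Theorem 1.7] states the following. If $g$ is analytic on the unit disc and $\rho$ is an analytic self-map of the disc fixing $0$, then the mean of $|g\circ\rho|$ on the circle $|x|=r$ is at most that of $|g|$. Take $g(x)=1/(1-x)$. Parseval's identity for $(1-x)^{-1/2}$ then bounds the mean of $|\gamma|$ on this circle by
$$
\sum_{j\ge0}\binom{2j}{j}^216^{-j}r^{2j}\le1+\sum_{j\ge1}\frac{r^j}j=1+\log T .
$$
By Cauchy's formula, with $\theta$ a uniformly random angle,
$$
\bar\mu_{j+1}^\pi(s)=r^{-j}\,\mathbb E_\theta\big[\operatorname{Re}\gamma(re^{i\theta})\cos j\theta+\operatorname{Im}\gamma(re^{i\theta})\sin j\theta\big].
$$
This is a nonnegative mixture of atoms with unrestricted angles, of total mass at most $e\sqrt2(1+\log T)\le4(1+\log T)$. Since $\mu_t^\pi(s,a)=\pi(a\mid s)\bar\mu_t^\pi(s)$, the total mass over all pairs is at most $W$.

Rounding each angle to the grid changes an atom by at most $4/(5WT)$ on $\{1,\dots,T\}$, so the total error is at most $4/(5T)$. Finally, split any unused mass equally between an atom and its negative, and divide by $W$. $\square$

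*Proof of Lemma 4.* Let $\mathcal W_k$ be the set of $w\in\Delta(\mathcal I)$ that have a *witness* $x_t\in\Delta(\mathcal C_t\times\mathcal A)$, $t\le T$, satisfying
$$
\begin{aligned}
\|\Psi_tw-x_t\|_1&\le1/T&&(t\le T),\\
\|\bar x_{t+1}-x_tM_j\|_1&\le\langle x_t,\sqrt{\beta_j}\rangle&&(t<T,\ j\le k).
\end{aligned}
$$
These sets are convex, compact and decreasing in $k$. If the first $k$ inputs are valid, then $w^\pi\in\mathcal W_k$ with witness $\mu^\pi$, because $\bar\mu_{t+1}^\pi=\mu_t^\pi P$.

Let $g_t=\Psi_t^\top\ell_t$, so that $\|g_t\|_\infty\le W$. Put
$$
\eta=\frac1W\sqrt{\frac{\log|\mathcal I|}T},\qquad F_t(w)=\sum_{u\le t}\langle g_u,w\rangle+\frac1\eta\mathrm{KL}(w\,\|\,\mathrm{uniform}).
$$
In round $t$ of block $k$, the planner finds the minimizer $w_t$ of $F_{t-1}$ on $\mathcal W_k$, chooses a witness $x$ by a fixed rule, and outputs $q_t=x_t$. If $\mathcal W_k$ is empty, it outputs the uniform distribution on $\mathcal C_t\times\mathcal A$.

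The suboptimality of a regularized linear objective dominates the Bregman divergence to its minimizer. This standard consequence of first-order optimality is developed for regularized MDPs in [18]. In our case, after discarding coordinates that vanish on all of $\mathcal W_k$, the minimizer $w^\star$ of $F_t$ has positive coordinates. So for $w\in\mathcal W_k$,
$$
F_t(w)-F_t(w^\star)\ge\frac1\eta\mathrm{KL}(w\,\|\,w^\star)\ge\frac1{2\eta}\|w-w^\star\|_1^2 . \tag{10}
$$
Let $w_t^+$ minimize $F_t$ on the set used in round $t$. Adding (10) for $F_{t-1}$ and for $F_t$ gives $\|w_t-w_t^+\|_1^2\le\eta\langle g_t,w_t-w_t^+\rangle$. Hence $\|w_t-w_t^+\|_1\le\eta W$.

If $t$ and $t+1$ lie in the same block, then $w_{t+1}=w_t^+$. The witness $x$ chosen in round $t$ therefore satisfies $\|q_{t+1}-x_{t+1}\|_1\le2/T+\eta W^2$. Combining this with the second witness constraint proves (5).

For (6), observe that
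$$
F_t(w_t^+)\ge F_{t-1}(w_t)+\langle g_t,w_t\rangle-\eta W^2 .
$$
Also $F_t(w_{t+1})\ge F_t(w_t^+)$, because the sets decrease. Telescoping, with $F_0\ge0$, gives
$$
\sum_t\langle g_t,w_t\rangle-\eta W^2T\le F_T(w_T^+)\le F_T(w^\pi)\le\sum_t\langle g_t,w^\pi\rangle+\frac{\log|\mathcal I|}\eta .
$$
Thus $\sum_t\langle q_t-\mu^\pi_t,\ell_t\rangle\le2+2W\sqrt{T\log|\mathcal I|}$, which is (6).

It remains to bound the running time. Round the atom values to rationals in $[-1,1]$ with error at most $1/(5WT)$, and round each $\sqrt{\beta_j(z)}$ upward by at most $1/T$. By Lemma 5, $w^\pi$ remains feasible. The kernels $M_j$ that we use are rational, so the pairs $(w,x)$ form a rational polytope with a polynomial-size description.

The ellipsoid method [10] deterministically detects emptiness or returns a feasible point within $\epsilon$ of the optimal value, in time polynomial in the description and in $\log(1/\epsilon)$. By (10), an inverse-polynomial $\epsilon$ puts its $w$-component within $1/(WT)$ of the exact minimizer. Using this point and its witness adds $O(1/T)$ to (5) and $O(1)$ to (6). $\square$

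## 2 Proof of the teleport reduction

The learner collects samples, and then follows a simulated copy of the player, searching for it after each teleport. Let
$$
N_1=256H^4S\lambda,\qquad U=\lceil4H^2S(J+1+3\iota)\rceil,\qquad N=N_1+J+U .
$$
Since $J\ge H^2\iota$, we have $N=O(H^2SJ)$. During collection, we generate transitions from an infinite i.i.d. list for each pair. Later real transitions use fresh randomness. Each list has three parts:

- the first $N_1$ entries define the unsmoothed empirical row $\hat P(\cdot\mid z)$;
- the next $J$ entries are the player's free samples;
- the remaining entries form the *reserve*.

With probability at least $1-T^{-3}$, every row satisfies $\|\hat P(\cdot\mid z)-P(\cdot\mid z)\|_1\le1/(8H^2)$. Call $\hat P$ *good* in this case. For good $\hat P$ and any policy, the laws of $j$ transitions under $P$ and $\hat P$ differ by at most $j/(16H^2)$ in total variation.

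*Collection.* We use the exploration method of Kearns and Singh [14]. A pair is *finished* once it has been played $N$ times. Run $\lceil8(SAN+3\iota)\rceil$ trials of $2H+1$ rounds each. In each trial, follow the policy that maximizes the probability under $\hat P$ of playing an unfinished pair during the trial. This dynamic program uses only the rows of finished pairs. Once all pairs are finished, act arbitrarily.

While an unfinished pair remains, the best true success probability is at least $1/2$, by Markov's inequality and $D\le H$. If the finished rows obey the error bound above, the chosen policy therefore succeeds with conditional probability at least $1/4$. At most $SAN$ successes are needed. By (1), all pairs are finished with probability $1-O(T^{-3})$.

*Searching.* Suppose that $\hat P$ is good. For $t>H$, the class $\mathcal C_t$ is exactly the set of states reachable from $s_1$ in $t-1$ steps under $\hat P$. One inclusion holds because every edge of $\hat P$ is an edge of $P$. The other follows from admissibility, applied to the last $H$ steps. So the learner can compute the classes.

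A *search* from round $t$ picks a uniformly random target in $\mathcal C_{t+H}$. It then follows, for $H$ steps, the policy that maximizes the probability under $\hat P$ of ending at that target. The true probability is at least $1/H-2/(16H)\ge1/(2H)$. Hence, from any starting state in $\mathcal C_t$,
$$
\mathbb P(s_{t+H}=s)\ge\frac1{2HS}\qquad\text{for every }s\in\mathcal C_{t+H}. \tag{11}
$$

*Forgetting the collection phase.* The state at the end of collection may be correlated with the stored samples. To remove this dependence, run $\lceil6HS\iota\rceil$ searches. By (11), this run can be coupled with a run from a fixed state of the same class, so that their endpoints agree with probability at least $1-T^{-3}$. Given $\hat P$, the second endpoint is independent of the remaining list entries.

The number of rounds used so far is a deterministic $T_0=O(H^3S^2AJ)$. If $T_0\ge T$ there is nothing to prove.

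*Simulation.* Start the player on the sets $\mathcal C_{T_0+1},\mathcal C_{T_0+2},\dots$ and the losses $\ell_{T_0+1},\dots,\ell_T$, padded with zeros to length $T$. Let $y_t$ be its state in real round $t$, after any teleport. Whenever no search is under way, the learner compares $s_t$ with $y_t$.

- If they agree, it plays the player's action and passes the observed transition to the player.
- If they differ, it starts a search. During those $H$ rounds, each of the player's transitions is the next unread reserve entry for the pair it plays.

The player receives every loss function. If collection failed, a reserve runs out, or the player resigns, the learner acts arbitrarily from then on.

For the analysis, condition on a good $\hat P$ and consider an idealized run. It starts from the independent endpoint constructed above, and it may read the infinite lists without limit. In this run every transition given to the player has conditional law $P(\cdot\mid z)$, whether it is real or taken from the reserve. The player's process therefore has exactly the law of the teleport game.

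During a search, the learner and the player evolve independently given the past. By (11), the search ends with $s_{t+H}=y_{t+H}$ with conditional probability at least $1/(2HS)$. Count this as a success, and also count as a success a search interrupted by resignation or by the horizon.

Each maximal run of consecutive searches contains at most one success. Each such run begins at the start of the simulation or at a teleport, so there are at most $J+1$ successes. By (1), with probability at least $1-T^{-3}$ there are at most $4HS(J+1+3\iota)$ searches. These occupy at most $U$ rounds and read at most $U$ entries of any reserve. The real and idealized runs can thus be coupled to agree with probability $1-O(T^{-3})$.

Outside the first $T_0$ rounds and the searches, the learner pays no more than the player. For any stationary $\pi$, apply the player's guarantee with initial distribution $\bar\mu^\pi_{T_0+1}$. This gives
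$$
\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)\le T_0+U+O(1)+R+\sum_{t=T_0+1}^T\langle\mu_t^\pi,\ell_t\rangle .
$$
Since losses are nonnegative, $\mathrm{Reg}_T\le R+O(H^3S^2AJ)$. All additional computation is dynamic programming or graph reachability, which takes polynomial time. $\square$
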